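# EVEN A PERFECT TEACHER CAN NEED MANY NEIGHBORS: THE WORST-CASE GRAPH DEFECT OF MODEL-ALIGNED SPARSE SINKHORN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Aligned Sparse Sinkhorn (MASS) links each of $N$ samples from a teacher model to its $k$ nearest neighbors among $N$ data points. Its guarantees rest on the *graph defect*, the smallest KL divergence from uniform that the target marginal of a plan on this graph can have. The existing bound assumes Lipschitz densities on a compact manifold and has no matching lower bound. We determine the worst-case expected defect up to absolute constants, in every dimension and every norm, for independent i.i.d. samples without distance ties. Let $\kappa$ be the strict kissing number of the norm and let $\theta=\min(\kappa,N)/k$. For $N\ge400k$ and teachers within KL divergence $\Delta\le1$ of the data, the worst case has order $\Delta+\theta\log(e/\theta)$ if $\theta\le1$, and order $\log(e\theta)$ if $\theta\ge1$. A perfect teacher can therefore need a number of neighbors exponential in the Euclidean dimension. When in addition $k\ge\kappa$ and the density ratio is bounded, we also determine the order of the worst-case excess over the teacher's own divergence. The main tool is an inequality for random supply and demand on an arbitrary digraph, which depends on the digraph only through its independence number.

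## 1 INTRODUCTION

MASS (Anonymous, 2026) builds a coupling for flow retraining from a partially trained teacher. Each generated endpoint may send mass only to its $k$ nearest data points, and a semi-relaxed Sinkhorn solver chooses the weights. No solver can bring the target marginal closer to uniform than the graph defect $\epsilon_k$. The size of $\epsilon_k$ therefore limits every guarantee on that marginal.

Anonymous (2026, Corollary A.10) bounds the defect for Lipschitz densities bounded above and below on a compact $d$-dimensional manifold. For $k$ between a multiple of $\log(N/\delta)$ and a fraction of $N$, the bound says that with probability $1-\delta$,

$$\epsilon_k\le a_1\frac{\log(N/\delta)}{k}+a_2\Big(\frac kN\Big)^{2/d}+a_3\,\Delta_{\rm KL}^{1/(d+1)}.\tag{1}$$

Here $\Delta_{\rm KL}$ is the teacher's divergence from the data, and the constants depend on the densities and the manifold. The last term deteriorates quickly with $d$, and the authors regard their result as a low-dimensional one.

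We ask for the best bound that holds for all data. In expectation, the smoothness assumptions, the factor $\log N$ and the middle term of (1) can all be removed, and the last term can be replaced by $\Delta_{\rm KL}$ itself. The dimension remains, and it enters only through the kissing number.

We prove the following for tie-free samples.

- **A bound without regularity assumptions.** Every teacher satisfies $\mathbb E\epsilon_k\le\Delta_{\rm KL}+4\sqrt{\kappa/k}$.
- **The worst case up to absolute constants.** For $N\ge400k$ and teacher divergence at most $1$, we give matching upper and lower bounds. With a perfect teacher, guaranteeing a small expected defect $\varepsilon$ for all distributions and sample sizes takes $k=\Theta(\kappa\varepsilon^{-1}\log(1/\varepsilon))$.
- **The second-order term.** For $\kappa\le k\le N/400$ and a bounded density ratio, we find the order of the worst-case value of $\mathbb E\epsilon_k-\Delta_{\rm KL}$. It changes from $\theta\log(e/\theta)$ to $\theta^{2/3}$ as the permitted divergence grows from $0$ to $1$.
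- **An inequality for digraphs.** Place independent bounded demands and capacities on the vertices of a digraph with independence number $\alpha$. If expected capacity exceeds expected demand at each vertex by a relative margin $t$, the expected unmet demand is $O(\alpha/t)$, whatever the number of vertices.

## 2 BACKGROUND

### 2.1 The MASS Graph and Its Defect

Fix a norm on $\mathbb R^d$ and integers $1\le k\le N$. The *queries* $\hat Y_1,\dots,\hat Y_N\sim\hat p$ and the *targets* $Y_1,\dots,Y_N\sim p$ are all independent. The teacher is *perfect* if $\hat p=p$. The following assumption is in force throughout.

**Assumption 2.1.** The divergence $\Delta_{\rm KL}=D_{\rm KL}(\hat p\|p)$ is finite, and a query is almost surely not equidistant from two independent draws from $p$.

The second condition holds whenever $p$ has a Lebesgue density. We write $w=d\hat p/dp$.

Let $\mathcal N_i$ index the $k$ targets nearest to $\hat Y_i$, and let $G_k=\{(i,j):j\in\mathcal N_i\}$. A *plan* splits one unit of mass from each query among its neighbors. If target $j$ receives the *load* $\ell_j$, the target marginal is $(\ell_j/N)_j$, so

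$$\epsilon_k=\min_{\text{plans}}\ \frac1N\sum_j\ell_j\log\ell_j.$$

We also study $u_k$, the fraction of queries missed by a maximum matching of $G_k$.

The marginal computed by MASS has KL divergence at least $\epsilon_k$ from uniform. That divergence tends to $\epsilon_k$ as the marginal penalty $\tau$ tends to infinity (Anonymous, 2026, Theorem A.4). Our lower bounds thus apply to every setting of the solver, and our upper bounds apply in this limit.

### 2.2 The Strict Kissing Number

The *strict kissing number* $\kappa\ge2$ is the largest number of unit vectors with all pairwise distances greater than $1$. For the $\ell_\infty$ norm it equals $2^d$. For the Euclidean norm it equals $2,5,12$ in dimensions $1,2,3$, and for large $d$ it lies between $(2/\sqrt3)^d$ and $2^{(0.401+o(1))d}$ (see Aldaz, 2018, Section 3). Put

$$\theta=\frac{\min(\kappa,N)}{k},\qquad L(x)=\log\frac ex,\qquad \psi(\theta)=\begin{cases}\theta L(\theta),&\theta\le1,\\ \log(e\theta),&\theta\ge1.\end{cases}$$

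The symbols $C$, $\lesssim$ and $\asymp$ refer to absolute constants, unless a subscript shows a dependence. In particular, the constants never depend on the dimension or the norm.

## 3 THE WORST-CASE GRAPH DEFECT

### 3.1 Why Counting Degrees Is Not Enough

The proof of (1) analyzes the plan that spreads each query evenly over its neighbors. Without smoothness, this plan can be poor however large $k$ is. Put $k$ queries and $k$ targets near the origin, and put $k/2$ of each near every vector of a strict kissing configuration. The defect is zero, but the even plan gives the central targets an average load of $1+\kappa/4$. We therefore analyze the optimal plan.

### 3.2 Marginal Quality Analysis

Upper bounds are proved in Appendix A and lower bounds in Appendix B. All suprema range over pairs $(p,\hat p)$ satisfying Assumption 2.1.

**Theorem 3.1.** *For all $1\le k\le N$,*
$$\mathbb E\epsilon_k\le\Delta_{\rm KL}+\min\big\{4\sqrt\theta,\ 1+\log(1+4\theta)\big\},\qquad \mathbb Eu_k\le{\rm TV}(\hat p,p)+C\sqrt\theta.$$

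The next theorem identifies the worst case.

**Theorem 3.2.** *If $N\ge400k$ and $0\le\Delta\le1$, then*
$$\sup_{\Delta_{\rm KL}\le\Delta}\mathbb E\epsilon_k\asymp\Delta+\psi(\theta),\qquad \sup_{\hat p=p}\mathbb Eu_k\asymp\min(1,\sqrt\theta).$$
*The upper bounds hold for all $N\ge k$.*

Consider a perfect teacher and $\varepsilon$ below a small absolute constant. Taking the supremum over $N$ shows that the least $k$ guaranteeing $\mathbb E\epsilon_k\le\varepsilon$ has order $\kappa\varepsilon^{-1}\log(1/\varepsilon)$. The least $k$ guaranteeing $\mathbb Eu_k\le\varepsilon$ has order $\kappa\varepsilon^{-2}$. In the high-dimensional regime $400k\le N\le\kappa$, the worst-case defect has the order of the trivial bound $\log(N/k)$.

The MASS certificate compares $\epsilon_k$ with $\Delta_{\rm KL}$, so their difference also matters. We determine it under a bound on the density ratio, which the hypotheses of (1) imply.

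**Theorem 3.3.** *Let $\Lambda\ge2$, $\kappa\le k\le N/400$ and $0\le\Delta\le1$. Then*
$$\sup_{\Delta_{\rm KL}\le\Delta,\ w\le\Lambda}\big(\mathbb E\epsilon_k-\Delta_{\rm KL}\big)\ \asymp_\Lambda\ \theta L(\theta)+\Delta^{1/3}\big(\theta L(\Delta)\big)^{2/3},$$
*where the last term is $0$ at $\Delta=0$. The upper bound holds for all $N\ge k\ge\kappa$.*

**Remark 3.4 (Scope).** These results concern expectations, whereas (1) holds with high probability. The hard distributions have bounded densities and compact support, but they depend on $N$ and $k$. They do not satisfy the hypotheses of (1) and do not contradict it. The defect of a particular data distribution may be far below the worst case.

### 3.3 An Inequality for Digraphs

In this paper digraphs are finite and have a loop at every vertex. A set is *independent* if no arc joins two distinct members. Write $A^+$ for the set of heads of arcs leaving vertices of $A$, so that $A\subseteq A^+$. For vertex weights $\xi$, write $\xi(A)=\sum_{v\in A}\xi_v$.

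**Theorem 3.5.** *Let a digraph on $V$ have independence number at most $\alpha$, where $\alpha\ge1$. Let the pairs $(\xi_v,\zeta_v)\in[0,1]^2$ be independent across $v$, with $\mathbb E\xi_v\le\mathbb E\zeta_v$. For $t>0$ put*
$$M_t=\max_{A\subseteq V}\big\{(1-t)\xi(A)-\zeta(A^+)\big\}.$$
*Then $\mathbb E\,e^{tM_t/4}\le e^{200\alpha}$. In particular, $\mathbb EM_t\le800\alpha/t$.*

For $t\le1$, $M_t$ is the demand left unmet when each vertex has demand $(1-t)\xi_v$ and may use the capacities $\zeta$ of its out-neighbors.

## 4 THE HARD EXAMPLES

Our examples consist of a *hub* surrounded by *shells*. The hub is a small cluster that usually holds at least $k$ targets. Each shell is a scaled kissing configuration of small cells. A query is closer to the hub than to any other cell of its own shell, so cells of one shell cannot exchange mass.

One shell already forces an unmatched fraction of order $\sqrt{\kappa/k}$ when $k\ge\kappa$. Each of its $\kappa$ cells holds about $k/\kappa$ points, and the two samples differ there by about $\sqrt{k/\kappa}$.

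The KL lower bounds use many shells. Mass can move inward but not outward, and we choose the cell masses so that each cell adds a constant to $N\mathbb E\epsilon_k$. With a perfect teacher the masses grow geometrically toward the hub, which leaves room for about $L(\theta)$ shells. An imperfect teacher that slightly favors the inner shells allows slower growth and more shells. This produces the exponent $2/3$.

## 5 RELATED WORK

**Nearest-neighbor degrees.** The closest result is (1). Lin et al. (2023) show that the normalized in-degrees of $G_k$ estimate the density ratio, and give rates for the resulting KL estimator under regularity conditions. Both works concern the even plan. Distribution-free degree bounds go back to Stone (1977). Aldaz (2018) identifies $\kappa$ as the optimal overlap constant for balls and as the optimal uniform constant for the centered maximal operator. His extremal measure is a hub with one shell, and our examples build on it.

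**Geometric matching.** Leighton and Shor (1989) find the edge length needed to match uniform points in a square. Ameen et al. (2026) study maximum matchings in bipartite geometric graphs. For uniform points on an interval with a common radius, the unmatched fraction is about the reciprocal of the mean degree (see their Theorem 3). Theorem 3.2 gives the slower worst-case rate $k^{-1/2}$ for nearest-neighbor graphs, already on the line. We know of no earlier matching upper and lower bounds for $\epsilon_k$ or $u_k$ over all distributions.

**Queues, containers and isotonic regression.** On a transitive tournament, $M_t$ is the maximum of a random walk with negative drift, and the order $1/t$ is classical (Kingman, 1962). Our proof for general digraphs describes a large set by a small fingerprint, an idea from the container method (Kleitman and Winston, 1982). Lemma A.3 is a standard consequence of Turán's theorem, and a similar estimate appears in Alon et al. (2015). Balanced plans are studied by Hajek (1990). The two rates in Theorem 3.3 parallel the rates $(\log n)/n$ and $n^{-2/3}$ of isotonic regression (Zhang, 2002), an analogy that suggested the shell masses.

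## 6 CONCLUSION

For $N\ge400k$ and teacher divergence at most $1$, the worst-case expected defect of MASS is determined up to absolute constants by that divergence and by $\min(\kappa,N)/k$. A guarantee of small defect with $k$ polynomial in the Euclidean dimension, valid for all $N$, must therefore restrict the data distribution even when the teacher is perfect.

One gap remains. Without a bound on the density ratio, and at $\Delta=1$, our results place the worst-case excess of Theorem 3.3 only between a constant times $\theta^{2/3}$ and $4\theta^{1/2}$.

## A UPPER BOUNDS

### A.1 Setup and Notation

The even plan has loads at most $N/k$, so $\epsilon_k\le\log(N/k)$. If $N<\kappa$, this and $u_k\le1$ give all the claimed upper bounds. We may therefore take $\theta=\kappa/k$ in this appendix.

Let $\varphi(x)=x\log x-x+1$, so that $0\le\varphi(x)\le(x-1)^2$ and $\Delta_{\rm KL}=\int\varphi(w)\,dp$. For any numbers of queries and targets, call a plan *balanced* if it minimizes $\sum_j\varphi(\ell_j)$. Its loads are unique by strict convexity, and from now on $\ell$ denotes these loads. For $c>0$ define

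$$\lambda_i=\min_{j\in\mathcal N_i}\ell_j,\qquad A_c=\{i:\lambda_i>c\},\qquad T_c=\{j:\ell_j>c\},\qquad H(c)=\sum_j(\ell_j-c)_+.$$

Write $\mathcal N(A)=\bigcup_{i\in A}\mathcal N_i$.

**Lemma A.1.** *In a balanced plan, query $i$ sends mass only to targets of load $\lambda_i$. Moreover,*
$$H(c)=|A_c|-c|T_c|=\max_A\{|A|-c|\mathcal N(A)|\}.$$
*With $N$ queries and $N$ targets, $N\epsilon_k=\sum_j\varphi(\ell_j)=\sum_i\log\lambda_i$ and $Nu_k=H(1)$.*

*Proof.* If a query sent mass to a neighbor of non-minimal load, moving a little of it to a less loaded neighbor would decrease the objective. This proves the first claim, and with it $\sum_j\ell_j\log\ell_j=\sum_i\log\lambda_i$.

It follows that $T_c$ receives exactly the mass of $A_c$, so $H(c)=|A_c|-c|T_c|$. Since $\mathcal N(A_c)\subseteq T_c$, this is at most the stated maximum. Conversely, $\mathcal N(A)$ has total load at least $|A|$, so $H(c)\ge|A|-c|\mathcal N(A)|$ for every $A$. The formula for $u_k$ is the deficiency form of Hall's theorem. □

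**Lemma A.2** (cf. Aldaz, 2018, Theorem 3.2)**.** *Consider closed balls, none containing the center of another. If each has mass at least $q>0$ under a finite measure $\mu$, there are at most $\kappa\mu(\mathbb R^d)/q$ of them.*

*Proof.* It suffices to show that each point, say the origin, lies in at most $\kappa$ of the balls. Two centers $x,y$ of such balls, with $\|x\|\le\|y\|$, are nonzero and satisfy
$$\|y\|<\|x-y\|\le\|x\|\,\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|+\|y\|-\|x\|.$$
So the normalized centers have pairwise distances greater than $1$. □

Write $v^+$ and $v^-$ for the out- and in-neighborhoods of a vertex. Both contain $v$.

**Lemma A.3.** *In a digraph with independence number at most $\alpha$ and weights $\nu\ge0$, for all $x,\gamma>0$,*
$$\nu\{v:\nu(v^+)\le x\}\le2\alpha x,\qquad\sum_v\nu_ve^{-\gamma\nu(v^+)}\le\frac{2\alpha}\gamma.$$
*The same bounds hold with $v^-$ in place of $v^+$.*

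*Proof.* Let $U=\{v:\nu(v^+)\le x\}$. By the theorem of Motzkin and Straus (1965), the sum of $\nu_u\nu_v$ over ordered pairs in $U$ that are equal or adjacent is at least $\nu(U)^2/\alpha$. This sum is at most $2\sum_{v\in U}\nu_v\nu(v^+)\le2x\nu(U)$, which gives the first bound. Integrating it against $\gamma e^{-\gamma x}dx$ gives the second. For $v^-$, reverse all arcs. □

### A.2 Turning a Query into a Target

Fix a query $v$. Remove $\hat Y_v$ from the queries, add it to the targets, and rebuild the graph and its balanced plan. Let $z_v$ be the load that $\hat Y_v$ now receives.

Let $\mathbb E'$ refer to the model with $N-1$ queries from $\hat p$ and $N+1$ targets from $p$, and let $Z$ be the load of $Y_{N+1}$ in that model. The rebuilt configuration has density $w(Y_{N+1})$ with respect to this model. It is therefore almost surely tie-free, and

$$\mathbb Ef(z_v)=\mathbb E'[w(Y_{N+1})f(Z)],\qquad\mathbb E'Z=\frac{N-1}{N+1}\le1,\tag{2}$$

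where the second identity follows from exchangeability of the targets.

**Lemma A.4.** *Almost surely, for all $c,t>0$,*
$$\#\{v\in A_c:(1+t)z_v+t<c\}\le\frac{2\theta c}{t}\,|T_c|.$$

*Proof.* Let $B_i$ be the closed ball centered at $\hat Y_i$ whose radius is the distance to its $k$-th nearest target. Form a digraph on $A_c$ by putting $i\to v$ when $\hat Y_v\in B_i$. Each of these balls contains $k$ targets of $T_c$. By Lemma A.2, the independence number is at most $\theta|T_c|$.

Fix $v\in A_c$ such that $z=z_v$ satisfies $(1+t)z+t<c$. When $\hat Y_v$ becomes a target, each other query with $\hat Y_v\in B_i$ replaces one neighbor by $\hat Y_v$. The remaining neighborhoods do not change. Let $T'$ consist of the targets in $T_c$ whose new load is at most $z$, and let
$$I=\{i\in A_c\setminus\{v\}:\ i\to v\ \text{ or }\ \mathcal N_i\cap T'\ne\emptyset\}.$$

In the new graph, each $i\in I$ has a neighbor of load at most $z$, and all its neighbors lie in $T_c\cup\{\hat Y_v\}$. By Lemma A.1, it sends all its mass to $T'\cup\{\hat Y_v\}$. In the old plan, $T'$ receives mass only from $I\cup\{v\}$. These two facts give
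$$|I|\le z(|T'|+1),\qquad c|T'|\le|I|+1.$$
Hence $(c-z)|T'|\le1+z$. Since $c-z>t(1+z)$, we get $|T'|\le1/t$, and so
$$|v^-|\le|I|+1\le z(1+1/t)+1<c/t.$$
By Lemma A.3 with unit weights, at most $2\theta|T_c|c/t$ vertices have this property. □

**Proof of the first bound in Theorem 3.1.** Put $\bar z_v=(1+t)z_v+t$. By Lemmas A.1 and A.4, and since $\int_0^\infty|T_c|\,dc=N$,
$$N\epsilon_k=\sum_v\log\lambda_v\le\sum_v\log\bar z_v+\int_0^\infty\#\{v:\bar z_v<c<\lambda_v\}\frac{dc}c\le\sum_v\log\bar z_v+\frac{2\theta N}t.$$
The Donsker–Varadhan inequality states that $\mathbb E'[wF]\le\mathbb E'[w\log w]+\log\mathbb E'e^F$ for a density $w$ and bounded $F$. With (2), it gives $\mathbb E\log\bar z_v\le\Delta_{\rm KL}+\log(1+2t)$. Therefore
$$\mathbb E\epsilon_k\le\Delta_{\rm KL}+\log(1+2t)+2\theta/t.$$
Take $t=\sqrt\theta$ or $t=2\theta$. □

### A.3 Proof of the Digraph Inequality

We first bound the total weight of all possible fingerprints.

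**Lemma A.5.** *In a digraph with independence number at most $\alpha$, where $\alpha>0$, for weights $\nu\ge0$ and $\gamma>0$,*
$$\sum_{F\subseteq V}e^{-\gamma\nu(F^+)}\prod_{v\in F}\frac{\gamma\nu_v}6\le2e^\alpha.$$

*Proof.* Fix $s>0$. If $\nu(S)\le s$, then Lemma A.3 applied to $V\setminus S$ gives
$$\sum_{v\in V}\nu_v\,e^{-(\alpha/s)\nu(v^+\setminus S)}\le\nu(S)+2s\le3s.\tag{3}$$
For a sequence $v_1,\dots,v_f$, put $S_i=\{v_1,\dots,v_i\}^+$ and $S_0=\emptyset$. Then
$$\mathbf 1\{\nu(S_f)\le s\}\le e^\alpha\prod_{i=1}^f\mathbf 1\{\nu(S_{i-1})\le s\}\,e^{-(\alpha/s)\nu(v_i^+\setminus S_{i-1})}.$$
Multiply by $\prod_i\nu_{v_i}$ and sum over $v_f,\dots,v_1$ in that order. By (3), the result is at most $e^\alpha(3s)^f$. A set of size $f$ has $f!$ orderings, so
$$\sum_{F:\ \nu(F^+)\le s}\ \prod_{v\in F}\frac{\gamma\nu_v}6\le e^\alpha\sum_{f\ge0}\frac{(\gamma s/2)^f}{f!}=e^{\alpha+\gamma s/2}.$$
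Integrate against $\gamma e^{-\gamma s}ds$. □

**Proof of Theorem 3.5.** For $t\ge1$ we have $M_t=0$. It therefore suffices to prove the claim for $t<1$, assuming it for $2t$ and all digraphs. Put
$$\nu_v=\mathbb E\zeta_v,\qquad W_v=(1-t)\xi_v-\zeta_v,\qquad\gamma=t^2/8,\qquad\rho=t^2/96.$$
Write $M_{2t}(U)$ for the corresponding maximum in the subdigraph induced on $U$.

Fix the values of all the variables, and let $A$ attain $M_t$. For any $F\subseteq A$ we have $F^+\subseteq A^+$. Splitting $A$ and $A^+$ along $F^+$ gives
$$M_t\le W(F^+)+t\,\xi(A\setminus F^+)+M_{2t}(V\setminus F^+).\tag{4}$$

Choose $F$ by keeping each $v\in A$ independently with probability $\rho\xi_v$. By Lemma A.3 applied to $A$, the mean of $\xi(A\setminus F^+)$ is at most
$$\sum_{v\in A}\xi_ve^{-\rho\xi(v^-\cap A)}\le2\alpha/\rho.$$
So $\xi(A\setminus F^+)\le4\alpha/\rho$ with probability at least $1/2$. Any given $F$ is chosen with probability at most $\prod_{v\in F}\rho\xi_v$. Exponentiating (4) and summing yields
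$$\tfrac12e^{tM_t/4}\le e^{96\alpha}\sum_{F\subseteq V}\Big(\prod_{v\in F}\rho\xi_v\Big)e^{tW(F^+)/4}\,e^{tM_{2t}(V\setminus F^+)/4}.\tag{5}$$

The right side no longer involves $A$, and we take its expectation term by term. The last factor is independent of the others. By the induction hypothesis and Jensen's inequality, its mean is at most $e^{100\alpha}$.

We have $|W_v|\le1$, $\mathbb EW_v\le-t\nu_v$ and $\mathbb EW_v^2\le2\nu_v$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb Ee^{tW_v/4}\le e^{-\gamma\nu_v}.$$
For vertices of $F$ we use instead
$$\mathbb E\big[\rho\xi_ve^{tW_v/4}\big]\le e^{1/4}\rho\nu_v\le\frac{\gamma\nu_v}6e^{-\gamma\nu_v},$$
which holds because $\gamma=12\rho$, $\gamma\nu_v\le1/8$ and $e^{3/8}<2$. By (5) and Lemma A.5,
$$\mathbb Ee^{tM_t/4}\le2e^{96\alpha}\cdot e^{100\alpha}\cdot2e^\alpha\le e^{200\alpha}.$$
The bound on $\mathbb EM_t$ follows from Jensen's inequality. □

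### A.4 Load Above a Threshold

Put $\bar H(c)=\mathbb EH(c)/N$ and $h(c)=\int(w-c)_+\,dp$.

**Proposition A.6.** *For $0<\delta\le c$,*
$$\bar H(c)\le h(c)+\delta\,p(|w-c|\le\delta)+C\,\frac{c(1+c)\theta}\delta.$$

*Proof.* We first replace $G_k$ by a relation that does not depend on the sample. Let $r(x)$ be the least radius at which the closed ball centered at $x$ has $p$-mass at least $k/(2N)$. Write $x\to y$ if $\|x-y\|\le r(x)$. By Lemma A.2, any finite family of points induces a digraph with independence number at most $\alpha=2\theta N$.

Call query $i$ *bad* if the open ball of radius $r(\hat Y_i)$ about it contains at least $k$ targets. That ball has mass at most $k/(2N)$, so by Chebyshev's inequality the query is bad with probability at most $2/k\le\theta$. If it is not bad, then $\hat Y_i\to Y_j$ implies $j\in\mathcal N_i$.

Split the space into $\Omega_-=\{w\le c\}$ and $\Omega_+=\{w>c\}$, and delete all arcs between the two parts. For a set $A$ of queries, let $\Gamma(A)$ be the set of targets to which they still point. For a set $T$ of targets, let $\Gamma^{-1}(T)$ be the set of queries pointing into $T$. Lemma A.1 gives
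$$H(c)\le\#\{\text{bad queries}\}+H_-+H_+,$$
where $H_\pm$ is the maximum of $|A|-c|\Gamma(A)|$ over sets of queries in $\Omega_\pm$.

Put $t=\delta/(2c)\le1/2$, $a=\min\{1,(1-t)c/w\}$ and $b=\min\{c,(1-t)w\}$. Define
$$R_-=\max_A\{a(A)-c|\Gamma(A)|\},\qquad R_+=\max_T\{b(T)-|\Gamma^{-1}(T)|\},$$
where $A$ ranges over sets of queries in $\Omega_-$ and $T$ over sets of targets in $\Omega_+$. Then
$$H_-\le\sum_{\hat Y_i\in\Omega_-}(1-a(\hat Y_i))+R_-,\qquad H_+\le\#\{i:\hat Y_i\in\Omega_+\}-\sum_{Y_j\in\Omega_+}b(Y_j)+R_+.$$
For the second inequality, given $A$, let $T$ be the targets in $\Omega_+$ outside $\Gamma(A)$. Then $\Gamma^{-1}(T)$ is disjoint from $A$, and $c|\Gamma(A)|\ge b(\Gamma(A))$.

After division by $N$, the terms other than $R_\pm$ in these two bounds have total mean
$$h(c)+\int_{\Omega_-}(w-(1-t)c)_+\,dp+\int_{\Omega_+}(c-(1-t)w)_+\,dp.$$
Both integrands are at most $\delta$ and vanish when $|w-c|>\delta$.

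It remains to bound $\mathbb ER_\pm$. Each $R_\pm$ is nonnegative, nondecreasing in one sample and nonincreasing in the other. A Poisson variable with integer mean $N$ has median $N$. Hence $\mathbb ER_\pm$ is at most four times its value when the two sample sizes are independent Poisson variables of mean $N$.

In the Poisson model, condition on the pooled locations. A point at $x$ is then a query with probability $w(x)/(1+w(x))$, independently of the other points. Put $\omega=2(1+c)$.

- On $\Omega_-$, take $\xi=a\mathbf 1_{\rm query}/((1-t)\omega)$ and $\zeta=c\mathbf 1_{\rm target}/\omega$.
- On $\Omega_+$, reverse the arcs and take $\xi=b\mathbf 1_{\rm target}/((1-t)\omega)$ and $\zeta=\mathbf 1_{\rm query}/\omega$.

These variables lie in $[0,1]$. They satisfy $\mathbb E\xi\le\mathbb E\zeta$ because $aw\le(1-t)c$ and $b\le(1-t)w$. In each case $R_\pm\le\omega M_t$. By Theorem 3.5,
$$\mathbb ER_\pm\le3200\,\omega\alpha/t\lesssim Nc(1+c)\theta/\delta.$$
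This also absorbs the bad queries, whose expected number is at most $N\theta$. □

Take $c=1$ and $\delta=\min(1,\sqrt\theta)$. Since $h(1)={\rm TV}(\hat p,p)$ and $u_k\le1$, this proves the upper bounds on $\mathbb Eu_k$ in Theorems 3.1 and 3.2.

### A.5 Graph Defect: KL Bounds

For $\theta\ge1$, the upper bound in Theorem 3.2 follows from Theorem 3.1. Assume now that $\theta\le1$ and $\Delta_{\rm KL}\le\Delta\le1$. We have
$$\varphi(x)=\int_0^1(c-x)_+\frac{dc}c+\int_1^\infty(x-c)_+\frac{dc}c.$$
The loads and $w$ both have mean one, so
$$\mathbb E\epsilon_k-\Delta_{\rm KL}=\int_0^\infty\big(\bar H(c)-h(c)\big)\frac{dc}c.\tag{6}$$

**Lemma A.7.** *Let $\bar\Delta=\max(\Delta,\theta)$, $c_0\ge1$ and $0<\beta\le1/2$. Then*
$$\int_0^{c_0}(\bar H-h)\frac{dc}c\ \lesssim_{c_0}\ \psi(\theta)+\beta^2\bar\Delta+\frac{\theta L(\bar\Delta)}\beta.$$

*Proof.* Since $\bar H\le1$ and $h(c)\ge1-c$, the range $c\le\theta$ contributes at most $\theta$. On $[\theta,c_0]$, put $s=\bar\Delta^{1/2}$ and apply Proposition A.6 with
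$$\delta(c)=\min\Big\{\frac c2,\ \beta\sqrt{\min(c,1)}\,(|c-1|+s)\Big\}.$$
Its last term contributes at most
$$C(1+c_0)\,\theta\int_\theta^{c_0}\frac{dc}{\delta(c)}\ \lesssim_{c_0}\ \theta L(\theta)+\frac{\theta L(\bar\Delta)}\beta.$$

For the middle term, fix a value of $w$. If $|w-c|\le\delta(c)$, then $2w/3\le c\le2w$ and $|c-1|+s\le2(|w-1|+s)$. Hence $\delta(c)\le\delta_w:=2\beta\sqrt{2w}\,(|w-1|+s)$, and
$$\int_\theta^{c_0}\delta(c)\mathbf 1\{|w-c|\le\delta(c)\}\frac{dc}c\le\frac{3\delta_w^2}w=24\beta^2(|w-1|+s)^2.$$
The integral vanishes unless $0<w\le3c_0/2$, and on that range $(w-1)^2\lesssim_{c_0}\varphi(w)$. Integrating against $p$ gives at most $C_{c_0}\beta^2\bar\Delta$. □

**Lemma A.8.** *We have $\int_{80}^\infty\bar H\,dc/c\lesssim\Delta_{\rm KL}+\theta$. If $w\le\Lambda$, then also $\int_{8\Lambda}^\infty\bar H\,dc/c\lesssim_\Lambda\psi(\theta)$.*

*Proof.* Apply Lemma A.4 with $t=4$, and recall that $c|T_c|\le|A_c|$. For $c\ge8$, at least half of the queries in $A_c$ have $z_v\ge(c-4)/5\ge c/10$. Since $H(c)\le|A_c|$, identity (2) gives
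$$\bar H(c)\le2\,\mathbb E'\big[w(Y_{N+1})\mathbf 1\{Z\ge c/10\}\big].\tag{7}$$

Suppose that $w\le\Lambda$. Then (7) and Markov's inequality give $\bar H(c)\le20\Lambda/c$. Proposition A.6 with $c=8\Lambda$ and $\delta=4\Lambda$ gives $\bar H(8\Lambda)\lesssim_\Lambda\theta$. As $\bar H$ is nonincreasing, $\bar H(c)\lesssim_\Lambda\min(\theta,1/c)$ for $c\ge8\Lambda$. Integrating proves the second claim.

For the first claim, apply Proposition A.6 at sample size $N+1$, with $c=4$ and $\delta=1$. Its right side is at most $C(\Delta_{\rm KL}+\theta)$. By Lemma A.1, deleting two queries cannot increase $H(4)$. Hence $\mathbb E'(Z-4)_+\lesssim\Delta_{\rm KL}+\theta$. Splitting (7) according to whether $w>\sqrt c$ gives, for $c\ge80$,
$$\bar H(c)\le2\hat p(w>\sqrt c)+\frac{C(\Delta_{\rm KL}+\theta)}{\sqrt c}.$$
Finally,
$$\int_{80}^\infty\hat p(w>\sqrt c)\frac{dc}c=\int w\,\big(\log(w^2/80)\big)_+\,dp\lesssim\Delta_{\rm KL}.\qquad\square$$

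**Proof of the KL upper bounds in Theorems 3.2 and 3.3.** For Theorem 3.2, combine (6), Lemma A.7 with $c_0=80$ and $\beta=1/2$, and the first part of Lemma A.8.

For Theorem 3.3, use the second part of Lemma A.8, together with Lemma A.7 for $c_0=8\Lambda$ and
$$\beta=\tfrac12\min\big\{1,(\theta L(\bar\Delta)/\bar\Delta)^{1/3}\big\}.$$
If $\theta L(\bar\Delta)\ge\bar\Delta$, both terms involving $\beta$ are at most $2\psi(\theta)$. Otherwise $\bar\Delta=\Delta$, and both have order $\Delta^{1/3}(\theta L(\Delta))^{2/3}$. □

## B LOWER BOUNDS

Throughout this appendix, $K=200$, $N\ge2Kk$ and $\theta=\min(\kappa,N)/k$. We use the numerical bound $e^{-Kk/8}\le2^{-13}/(Kk)$.

### B.1 The Construction

Take $n\le\kappa$ unit vectors $x_1,\dots,x_n$ with pairwise distances greater than $1$. A *gadget* of depth $D$ has a hub at the origin and sites $3^{-l}x_a$, for $1\le l\le D$ and $1\le a\le n$. The sites with a given $l$ form shell $l$, and shells with larger $l$ are called deeper.

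Replace the hub and each site by a sufficiently small ball, called a *cell*, and take $J$ distant translates of the gadget. Our distributions are uniform within each cell, so they are tie-free. A gadget is *full* if its hub contains at least $k$ targets.

**Lemma B.1.** *A query in a full gadget has neighbors only in its own cell, in deeper shells of that gadget, or in that gadget's hub. If the query is in the hub, all its neighbors are in the hub.*

*Proof.* A site of shell $l$ is at distance $3^{-l}$ from the origin. It is strictly farther from the other sites of shell $l$, and at distance at least $2\cdot3^{-l}$ from all shallower shells. These strict comparisons persist for small enough cells, and the hub supplies $k$ closer targets. The claim for hub queries is immediate. □

Unless stated otherwise, take $J=\lfloor N/(2Kk)\rfloor$, so that
$$\frac1{4Kk}\le\frac JN\le\frac1{2Kk}.$$
Give each cell of shell $l$ the $p$-mass $m_l/N$, where $n\sum_{l=1}^Dm_l\le Kk$. Give each hub the mass $m_0/N$, where $m_0=N/J-n\sum_{l=1}^Dm_l\ge Kk$. By the Chernoff bound, a given gadget fails to be full with probability at most $e^{-Kk/8}$.

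We need two elementary inequalities. First, $\varphi(x)\ge gx-(e^g-1)$ for every real $g$. Hence every real function $g$, even one that depends on the samples, satisfies
$$N\epsilon_k\ge\sum_i\min_{j\in\mathcal N_i}g(Y_j)-\sum_j\big(e^{g(Y_j)}-1\big).\tag{8}$$
Second, a binomial variable $Q$ with variance $V\ge1$ has fourth central moment at most $3V^2+V\le4V^2$. Hölder's inequality gives $\mathbb E|Q-\mathbb EQ|\ge\sqrt V/2$, and so
$$\mathbb E(Q-\mathbb EQ)_+\ge\sqrt V/4.\tag{9}$$

### B.2 Each Cell Contributes a Constant

**Proposition B.2.** *Let $1\le n\le\kappa$, $D\ge1$ and $0<\beta\le1/2$ satisfy $(n/k)\beta^{-3}e^{4\beta D}\le K$. There is a pair $(p,\hat p)$ with*
$$w\le2,\qquad\Delta_{\rm KL}\le\frac{nD}{Kk\beta^2},\qquad\mathbb E\epsilon_k\ge\Delta_{\rm KL}+2^{-13}\frac{nD}{Kk}.$$
*If $\beta=1/2$, one may take $\hat p=p$.*

*Proof.* For $l\ge1$ put
$$s_l=2^{-6}(1-\beta)^l,\qquad\sigma_l=s_l-s_{l+1}=\beta s_l,\qquad m_l=\beta^{-2}(1-\beta)^{-2l}.$$
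Then $m_l\ge4$ and $\sigma_l\sqrt{m_l}=2^{-6}$. Also $\sum_{l=1}^Dm_l\le\beta^{-3}e^{4\beta D}$, so these masses are admissible.

For the imperfect teacher, let $w$ equal $w_l=e^{-s_l}$ on shell $l$. On the hubs let it equal
$$w_0=1+\frac n{m_0}\sum_{l=1}^Dm_l(1-w_l)\in[1,2],$$
which makes $\hat p$ a probability measure. By Cauchy–Schwarz, $m_0(w_0-1)^2\le n\sum_{l=1}^Dm_ls_l^2$. Using $\varphi(x)\le(x-1)^2$, we get
$$\Delta_{\rm KL}\le\frac{2Jn}N\sum_{l=1}^Dm_ls_l^2\le\frac{nD}{Kk\beta^2}.$$
For the perfect teacher with $\beta=1/2$, put $w_l=1$ for all $l\ge0$. The rest of the proof covers both cases.

On each hub put $g=\log w_0\ge0$. On a cell of shell $l$ containing $Q$ queries, put
$$g=-s_l+\sigma_l\mathbf 1\{Q>\mathbb EQ\}\in\{-s_l,-s_{l+1}\}.$$
The function $g$ does not decrease toward the hub, and its oscillation is at most $1$. By Lemma B.1, each query in a full gadget satisfies $\min_{j\in\mathcal N_i}g(Y_j)\ge g(\hat Y_i)$. Writing $Q'$ for the number of targets in a cell, (8) gives
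$$\mathbb E\epsilon_k\ge\frac1N\sum_{\rm cells}\mathbb E\big[Qg-Q'(e^g-1)\big]-e^{-Kk/8}.$$

A hub contributes exactly $m_0\varphi(w_0)$ to the sum. For a cell of shell $l$, put $y=g-\log w_l$. In both cases $|y|\le2\sigma_l$. Since $Q'$ is independent of $g$, the cell contributes
$$\sigma_l\,\mathbb E(Q-\mathbb EQ)_++m_l\varphi(w_l)-m_lw_l\,\mathbb E(e^y-1-y).$$
The count $Q$ has success probability at most $1/2$ and mean at least $m_l/2$, so its variance is at least $m_l/4\ge1$. By (9), the first term is at least $\sigma_l\sqrt{m_l}/8=2^{-9}$. The subtracted term is at most $4m_l\sigma_l^2=2^{-10}$. Summing over the cells gives
$$\mathbb E\epsilon_k\ge\Delta_{\rm KL}+2^{-10}\frac{JnD}N-e^{-Kk/8}\ge\Delta_{\rm KL}+2^{-13}\frac{nD}{Kk}.\qquad\square$$

### B.3 Proof of the Lower Bounds in Theorem 3.2

**A perfect teacher with bounded $\theta$.** Put $n=\min(\kappa,k)$ and $\theta'=n/k=\min(\theta,1)$. Apply Proposition B.2 with $\beta=1/2$ and $D=\lceil L(\theta')/2\rceil$. Its hypothesis holds because $8\theta'e^{2D}\le8e^3<K$. We obtain a perfect teacher with
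$$\mathbb E\epsilon_k\gtrsim\psi(\min(\theta,1)).\tag{10}$$

**A perfect teacher with large $\theta$.** Suppose $\theta\ge96$. Take $\hat p=p$, $D=1$, $n=\kappa$ and $J=\lceil N/\kappa\rceil$. Give each hub the mass $24k/N$, so that the hubs have total mass at most $48/\theta\le1/2$. Divide the rest equally among the shell cells, each of which then has mass at most $1/N$.

A query lies in a shell cell with probability at least $1/2$. That cell contains no target with probability at least $(1-1/N)^N\ge1/4$. Its gadget fails to be full with probability at most $e^{-3}<1/8$. By Lemma B.1, all neighbors of the query lie in a hub with probability at least $1/16$.

Apply (8) with $g=\log(\theta/48)$ on the hubs and $g=0$ elsewhere. This gives
$$\mathbb E\epsilon_k\ge\tfrac1{16}\log(\theta/48)-1.$$
Together with (10), it shows that $\sup_{\hat p=p}\mathbb E\epsilon_k\gtrsim\psi(\theta)$ for every $\theta$.

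**The term $\Delta$.** Let $p$ give the masses $e^{-\Delta}$ and $1-e^{-\Delta}$ to two distant small balls, and let $\hat p$ be $p$ conditioned on the first. Then $\Delta_{\rm KL}=\Delta$. A target in the second ball has load zero whenever at least $k$ of the other targets lie in the first. This has probability at least $1/2$, since their expected number is at least $(N-1)/e\ge100k$. As $\varphi(0)=1$ and $\varphi\ge0$,
$$\mathbb E\epsilon_k\ge(1-e^{-\Delta})/2\ge\Delta/4.$$
The better of these examples gives the order $\Delta+\psi(\theta)$.

**The unmatched fraction.** Use the masses of Section B.1 with $\hat p=p$, $D=1$, $n=\min(\kappa,k)$ and $m_1=4k/n$. A target in a shell cell can be matched only to a query in the same cell or to a query in a gadget that is not full. Therefore
$$Nu_k\ge\sum_{\text{shell cells}}(Q'-Q)_+-\#\{\text{queries in gadgets that are not full}\}.$$
By Jensen's inequality and (9), $\mathbb E(Q'-Q)_+\ge\mathbb E(Q'-m_1)_+\ge\sqrt{m_1}/8$. Hence
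$$\mathbb Eu_k\ge\frac{\sqrt{n/k}}{16K}-e^{-Kk/8}\ge\frac{\min(1,\sqrt\theta)}{32K}.\qquad\square$$

### B.4 Proof of the Lower Bound in Theorem 3.3

Here $\theta=\kappa/k\le1$. The perfect teacher in (10) supplies the term $\theta L(\theta)$, so we may assume $\Delta>0$.

Suppose first that $\theta L(\Delta)>\Delta$. Then the second term of the theorem is $O(\theta L(\theta))$, and nothing more is needed. Indeed, for $\Delta\ge\theta$ it is at most $\theta L(\Delta)\le\theta L(\theta)$. For $\Delta<\theta$, use $\Delta L(\Delta)^2\lesssim\theta L(\theta)^2$.

Now suppose that $\theta L(\Delta)\le\Delta$. Apply Proposition B.2 with
$$n=\kappa,\qquad\beta=\frac12\Big(\frac{\theta L(\Delta)}\Delta\Big)^{1/3},\qquad D=\Big\lceil\frac{L(\Delta)}{4\beta}\Big\rceil\le\frac{L(\Delta)}\beta.$$
Its hypothesis holds because
$$\theta\beta^{-3}e^{4\beta D}\le\frac{8\Delta}{L(\Delta)}\,e^{L(\Delta)+2}\le8e^3<K.$$
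The resulting pair has $w\le2$ and $\Delta_{\rm KL}\le\theta L(\Delta)/(K\beta^3)=8\Delta/K\le\Delta$. Finally,
$$\mathbb E\epsilon_k-\Delta_{\rm KL}\gtrsim\theta D\ge\frac{\theta L(\Delta)}{4\beta}=\frac12\,\Delta^{1/3}\big(\theta L(\Delta)\big)^{2/3}.\qquad\square$$
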